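# Who Pays for Exploration in Two-Agent Self-Play Alignment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-Agent Nash Policy Optimization (TANPO) trains two policies on shared preference data: a max-player that runs DPO and a min-player that adds an exploration bonus. Its regret guarantee concerns the first player, while its headline experiments report the second. We determine, for linear rewards in dimension $d$, how the cost of exploration is divided between them. First, with KL coefficient $\alpha>0$ and loss weight $\eta$, the two policies are *exactly equal* in all but $\widetilde O(d/(\alpha\eta))$ rounds of an infinite run. This count is tight up to logarithms. Second, for almost every reward, the exploration cost falls on the min-player alone. With weights $\eta_t=t^{-\gamma}$, $\gamma\in[1/2,1)$, the two regrets are $\widetilde O(dT^{1-\gamma})$ and $\widetilde O(dT^\gamma)$. With faster decay, the max-player's regret is polylogarithmic outside a set of rewards of small volume, with no factor $1/\alpha$ and no margin condition. Third, this division is optimal. On every unregularized single-prompt problem, at almost every reward where the optimal value is curved, no algorithm has two regret exponents whose sum is below one.

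## 1 Introduction

Self-play methods for reinforcement learning from human feedback (RLHF) let one or more policies generate responses, collect preferences between them, and retrain. TANPO was introduced in *Provably Efficient and Practical Self-Play for Better LLM Alignment*, which we cite as [SP]. Its max-player minimizes the DPO loss (Rafailov et al., 2023). Its min-player minimizes the same loss, weighted by $\eta$, minus a bonus for moving away from the max-player. For a reward class $\mathcal R$ of complexity $d$, [SP] bounds the max-player's regret by a quantity of order

$$\eta T\log|\mathcal R|+d/\eta. \tag{1}$$

The second term is the price of exploration, and balancing the two terms gives $\sqrt T$.

This leaves two things unexplained. *First*, nothing is proved about the min-player, although it is the model reported in the main table of [SP]. It is not even known whether it stays different from the max-player. *Second*, (1) charges the price of exploration to the player that has no bonus. Later work obtains logarithmic regret with other algorithms, but those bounds grow at least like $1/\alpha$ (Zhao et al., 2025; Wu et al., 2025; Wang et al., 2026) or require a margin (Kang, 2026).

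We therefore ask: *For how long are the two players of TANPO different, and which of them pays for the difference?*

Our starting point is that the bonus is the Bregman divergence of the optimal value function. The min-player leaves the max-player only when the weighted loss fails to dominate that divergence, and each departure produces data that makes the loss steeper. Moreover, at most points a convex function has bounded curvature even without regularization.

**Contributions.** We prove three results for linear rewards.

1. The players coincide outside $\widetilde O(d/(\alpha\eta))$ rounds, whatever the horizon, and this is tight up to logarithms (Theorem 1).

2. The term $d/\eta$ bounds the min-player's extra regret (Theorem 2), and for almost every reward it disappears from the max-player's regret (Theorem 3). To our knowledge, this gives the first polylogarithmic regret bound in RLHF that stays finite as $\alpha\to0$ without a margin condition.

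3. The resulting pairs of exponents cannot be improved on any unregularized single-prompt problem with a curved value function. On the sphere, the product $d^2T$ of the two regrets is also optimal up to logarithms (Theorem 4).

**Related Works.** Appendix A compares these results with earlier ones and credits the tools we use.

## 2 Preliminaries

**RLHF pipeline.** Prompts $x$ are drawn independently from a known distribution $d_0$. Response $a^1$ is preferred to $a^2$ with probability $\sigma(r_{\theta^*}(x,a^1)-r_{\theta^*}(x,a^2))$, where $\sigma$ is the sigmoid and $r_\theta(x,a)=\langle\theta,\phi(x,a)\rangle$ for $\theta\in\mathbb R^d$. For a policy $\pi$, put

$$m(\pi)=\mathbb E_{x\sim d_0,\,a\sim\pi}\,\phi(x,a),\qquad F_\theta(\pi)=\langle\theta,m(\pi)\rangle-\alpha\,\mathbb E_xD_{\rm KL}\big(\pi(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x)\big).$$

Let $\pi_\theta$ maximize $F_\theta$. For $\alpha>0$ we have $\pi_\theta\propto\pi_{\rm ref}\,e^{r_\theta/\alpha}$. For $\alpha=0$, ties are broken by a fixed measurable rule.

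Write $h(\theta)=F_\theta(\pi_\theta)$ and $m_\theta=m(\pi_\theta)$. As a maximum of affine functions, $h$ is convex, and $m_\theta$ is a subgradient at $\theta$. The suboptimality of $\pi_{\theta'}$ under the reward $r_\theta$ is the Bregman divergence

$$D(\theta,\theta')=h(\theta)-F_\theta(\pi_{\theta'})=h(\theta)-h(\theta')-\langle m_{\theta'},\theta-\theta'\rangle\ge0.$$

It satisfies

$$D(\theta,\theta')+D(\theta',\theta)=\langle m_\theta-m_{\theta'},\theta-\theta'\rangle. \tag{2}$$

**Two-Agent Zero-Sum Games.** The game in [SP] has payoff $V_\theta(\pi,\mu)=F_\theta(\pi)-F_\theta(\mu)$. Its value is zero. The payoff of $\pi$ against a best response is $V_\theta(\pi,\dagger)=F_\theta(\pi)-h(\theta)$.

**Performance Metric.** Let $\mathrm{gap}(\pi)=h(\theta^*)-F_{\theta^*}(\pi)$. If the players use $\pi^t$ and $\mu^t$ in round $t$, their regrets are

$$\mathrm{Reg}_{\max}(T)=\sum_{t\le T}\mathrm{gap}(\pi^t),\qquad \mathrm{Reg}_{\min}(T)=\sum_{t\le T}\mathrm{gap}(\mu^t).$$

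The first is the regret studied in [SP].

## 3 The Algorithm and an Equivalent Form

### 3.1 Setup

**Assumption 1** (Boundedness). *We have $\|\phi\|\le1/2$, $\|\theta^*\|\le B$ with $B\ge1$, and $\alpha\in[0,1]$. If $\alpha>0$, the response set is finite and $\pi_{\rm ref}\ge p_0>0$. If $\alpha=0$, it may be any compact metric space on which $\phi(x,\cdot)$ is continuous.*

Thus $h$ is $\frac12$-Lipschitz. Set

$$\kappa=12e^{2B},\qquad G=2B+\alpha\log(1/p_0),$$

with $G=2B$ when $\alpha=0$. If $\|\theta\|\le2B$, any two values of $F_\theta$ differ by at most $G$. The notation $\widetilde O$ hides logarithms and the dependence on $B$ and $G$.

Fix $\delta\in(0,1/3)$ and deterministic nonincreasing weights $\eta_t\in(0,1]$. Let $\ell_t$ be the negative log-likelihood of the first $t-1$ labels, and put

$$L_t(\theta)=\ell_t(\theta)+\tfrac{\lambda_t}2\|\theta\|^2,\qquad \lambda_t=2+d\log t+2\log(1/\delta).$$

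### 3.2 Theoretical Algorithm Framework

We study the theoretical version of TANPO, Algorithm 3 of [SP], with two changes. The weight $\eta$ may vary with time, and the norm constraint on the linear class is replaced by the ridge penalty above. Since the game value is zero and $V_\theta(\pi_{\theta'},\dagger)=-D(\theta,\theta')$, round $t$ takes the following form.

1. The max-player computes $\hat\theta_t=\arg\min_\theta L_t(\theta)$ and plays $\pi^t=\pi_{\hat\theta_t}$.
2. The min-player computes $\tilde\theta_t\in\arg\max_\theta\{D(\theta,\hat\theta_t)-\eta_tL_t(\theta)\}$ and plays $\mu^t=\pi_{\tilde\theta_t}$.
3. A prompt $x_t$ is drawn, and responses $a_t^1\sim\pi^t(\cdot|x_t)$ and $a_t^2\sim\mu^t(\cdot|x_t)$ are compared.

The maximum exists because $D(\cdot,\hat\theta_t)$ is Lipschitz and $L_t$ is strongly convex.

We measure the players' disagreement and the excess loss of the true reward by

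$$J_t=D(\tilde\theta_t,\hat\theta_t)+D(\hat\theta_t,\tilde\theta_t),\qquad \beta_t=L_t(\theta^*)-L_t(\hat\theta_t).$$

Comparing $\tilde\theta_t$ first with $\hat\theta_t$ and then with an arbitrary $\theta$ gives

$$\eta_t[L_t(\tilde\theta_t)-L_t(\hat\theta_t)]\le J_t, \tag{3}$$

$$D(\theta,\hat\theta_t)\le J_t+\eta_t[L_t(\theta)-L_t(\hat\theta_t)]\qquad\text{for all }\theta. \tag{4}$$

By (2) and (3), the conditions $\mu^t=\pi^t$, $J_t=0$ and $\tilde\theta_t=\hat\theta_t$ are equivalent.

## 4 Theoretical Analysis

Assumption 1 is in force in Sections 4.1 and 4.2. All proofs are in Appendix B.

### 4.1 Coalescence of the Two Players

**Theorem 1** (Exact coalescence). *Let $\alpha>0$ and $\eta_t\equiv\eta$.*

*(i) With probability at least $1-3\delta$, the number of rounds $t\in\{1,2,\dots\}$ with $\mu^t\ne\pi^t$ is at most*

$$\frac{C\kappa}{\alpha\eta}\Big(d\log^2\frac{\kappa d}{\alpha\eta}+\log\frac1\delta\Big),$$

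*where $C$ is an absolute constant. In every other round, $\mathrm{gap}(\pi^t)\le B^2\eta\lambda_t$.*

*(ii) For all $d,\alpha,\delta$ there is an instance on which, for all sufficiently small $\eta$, with probability at least $1-3\delta$ the players differ in every round $t\le d/(13\alpha\eta\log(2d))$.*

With the tuning $\eta=\widetilde\Theta(T^{-1/2})$ of [SP], TANPO is therefore exactly single-agent online DPO in all but $\widetilde O(d\sqrt T/\alpha)$ rounds. Agreement is observable, and it certifies that the current policy is nearly optimal.

### 4.2 Regret Analysis for Each Player

Write $\Lambda_t=\kappa\,[\,24d\log^2(2\kappa t)+3\log(1/\delta)\,]$.

**Theorem 2** (Bounds for every reward). *With probability at least $1-3\delta$, we have $\beta_t\le B^2\lambda_t$ for all $t$, and for every $T$ with $\eta_T\ge1/T$,*

$$\mathrm{Reg}_{\max}(T)\le\sum_{t\le T}\eta_t\beta_t+\frac{G\Lambda_T}{\eta_T},\qquad \mathrm{Reg}_{\min}(T)\le\mathrm{Reg}_{\max}(T)+G\Lambda_T\Big(\frac1{\eta_T}+\sqrt T\Big).$$

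The first inequality is (1) in the present notation. We now remove its second term. Define the width of the features by

$$w=\min_{\|u\|=1}\mathbb E_x\Big[\max_a\langle u,\phi(x,a)\rangle-\min_a\langle u,\phi(x,a)\rangle\Big].$$

It does not involve $\pi_{\rm ref}$ or $\alpha$. It vanishes only if some direction of $\theta$ affects no comparison, and such directions can be deleted.

**Theorem 3** (The max-player does not pay for exploration). *Suppose that $w>0$ and that $t\eta_t$ is nondecreasing.*

*(i) Fix $\rho\in(0,1)$ and a ball of radius $r$ inside $\{\|\theta\|\le B\}$. For all $\theta^*$ in this ball, outside a subset of relative volume at most $\rho$, the following holds with probability at least $1-3\delta$. In every round with $t\eta_t\ge4\Lambda_t$,*

$$\mathrm{gap}(\pi^t)\le\frac{24\kappa Gd}{\rho rw^2}\,\eta_t\beta_t.$$

*(ii) Suppose also that $\eta_t\log t\to0$ and $t\eta_t/\log^2t\to\infty$. For almost every $\theta^*$, with probability at least $1-3\delta$,*

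$$\mathrm{gap}(\pi^t)\le(1+o(1))\,\eta_t\beta_t\le(1+o(1))\,\frac d2\,\eta_t\log t.$$

The leading constant in (ii) is independent of the features, the reward scale and the reference policy. Summing over rounds gives the following corollary. In its second part, each round $t<4\Lambda_T$ is charged $G$.

**Corollary 1.** *Let $w>0$. The following hold with probability at least $1-3\delta$.*

*(i) Take $\eta_t=t^{-\gamma}$ with $\gamma\in[1/2,1)$. For almost every $\theta^*$, as $T\to\infty$,*

$$\mathrm{Reg}_{\max}(T)\le\frac{(1+o(1))\,d}{2(1-\gamma)}\,T^{1-\gamma}\log T,\qquad \mathrm{Reg}_{\min}(T)=O(\kappa Gd\,T^\gamma\log^2T).$$

*(ii) Take $\eta_t=\min\{1,4\Lambda_T/t\}$. For $\theta^*$ as in Theorem 3(i),*

$$\mathrm{Reg}_{\max}(T)\le4G\Lambda_T+\frac{96\kappa GB^2d}{\rho rw^2}\,\lambda_T\Lambda_T(1+\log T)=\widetilde O\Big(\frac{d^3}{\rho rw^2}\Big).$$

The last bound is of order $\log^4T$, and it does not increase as $\alpha\downarrow0$. Some exceptional set is unavoidable. At $\alpha=0$, the usual two-point argument shows that two responses whose rewards differ by $\pm T^{-1/2}$ force regret of order $\sqrt T$.

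### 4.3 Optimality of the Division

By Alexandrov's theorem (Lemma B.5), $h$ has a Hessian at almost every point.

**Theorem 4** (Trade-off between the players). *Let $\alpha=0$ and let there be a single prompt. Consider any algorithm that chooses $(\pi^t,\mu^t)$ from past data and its own randomness.*

*(i) Fix any responses and features as in Assumption 1, and exponents $0\le p\le q$ with $p+q<1$. For almost every $\theta^*$ at which the Hessian of $h$ is nonzero,*

$$\mathbb P\big(\mathrm{Reg}_{\max}(T)=O(T^p)\ \text{ and }\ \mathrm{Reg}_{\min}(T)=O(T^q)\big)=0.$$

*(ii) Let the responses be the unit sphere of $\mathbb R^d$, $d\ge2$, with $\phi(a)=a/2$, and draw $\theta^*\sim N(0,I/d)$. For every $T$ and $\xi\in(0,1)$, the probability that $\frac12\le\|\theta^*\|\le2$ and*

$$\mathrm{Reg}_{\max}(T)\,\Big(\mathrm{Reg}_{\max}(T)+\mathrm{Reg}_{\min}(T)+d^2\log\frac e\xi\Big)\le\frac{\xi(d-1)^2T}{174}$$

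*is at most $2\xi^{(d-1)/2}$.*

Thus, on curved instances, varying $\gamma$ moves TANPO along the optimal frontier of exponents. For $\gamma>1/2$, neither exponent in Corollary 1(i) can be lowered, so the min-player's regret exponent is strictly the larger.

Part (ii) also applies to small positive $\alpha$. Restrict the responses to a $T^{-1/2}$-net $\mathcal A$ of the sphere, take a uniform reference, and let $\alpha\le1/(T\log|\mathcal A|)$. For $\|\theta^*\|\le2$, this lowers each regret by at most $2$.

## 5 Conclusion

Under KL regularization and a constant weight, the second agent of TANPO is active for only a bounded number of rounds. For typical rewards it also absorbs the price of exploration, and the weight schedule divides regret between the agents at the best possible exchange rate.

These results concern linear rewards, exact optimization and training on all past data. They do not cover the last-batch neural implementation of [SP]. Theorem 3 uses the freedom of the min-player to choose large parameters, and we do not know whether it holds under the original norm constraint.

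## A Related Works

### A.1 Theoretical Studies about RLHF

TANPO adapts the two-player framework of Liu et al. (2023). Related single-agent bonuses are analyzed by Xie et al. (2024) and Cen et al. (2024). When a bonus is calibrated against a fixed policy, its gradient generally does not vanish at the likelihood maximizer, so it does not switch off as in Theorem 1. Li and Yan (2025) calibrate against the previous iterate and prove regret polynomial in $T$. Foster et al. (2025) confine active exploration to a separate phase by design. In TANPO the end of exploration comes from the objective itself.

Zhao et al. (2025) obtain logarithmic regret proportional to $1/\alpha$. Wu et al. (2025) and Wang et al. (2026) treat greedy sampling at a cost exponential in $1/\alpha$, and the latter also give optimistic algorithms for preference feedback. Lee et al. (2026) assume strongly convex regularization and feature coverage. Ji et al. (2026) show that $\min\{K/\alpha,\sqrt{KT}\}$ is the worst-case order for $K$ arms with reward feedback, up to logarithms. Kang (2026) proves bounded unregularized regret under a margin that is uniform over the reward class. Corollary 1(ii) needs neither regularization nor a margin. In exchange, it has an exceptional set and a larger dependence on $d$ and $w$.

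### A.2 Generic Rates, Trade-offs and Tools

Komiyama et al. (2021) prove a $1/T$ Bayesian simple regret for finitely many arms. Generic nondegeneracy under linear perturbations is classical in optimization (Drusvyatskiy and Lewis, 2011). Lemma B.3 is a version of the sliding-paraboloid estimate (Caffarelli and Cabré, 1995; Savin, 2007), and we claim no novelty for it. What is new in Theorem 3 is that the min-player, given no exploration design, supplies enough information to match the local curvature.

Avner et al. (2012) study decoupled exploration. Bubeck et al. (2011) and Simchi-Levi and Wang (2023) give trade-offs between cumulative regret and final accuracy. The link between regret and information on the sphere is due to Rusmevichientong and Tsitsiklis (2010). Theorem 4 turns it into an almost-sure statement about two players on arbitrary curved response sets.

Proposition 1 uses the variational argument of Kakade and Ng (2004) and Lee et al. (2024), together with self-concordance and logarithmic regularization as in Bach (2010) and Faury et al. (2020). Lemma B.2 combines the elliptical potential of Abbasi-Yadkori et al. (2011) with the weights of He et al. (2022).

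## B Theoretical Analysis

Let $\mathbb E_t$ denote expectation given everything before the draw of $x_t$. Put $f(z)=\min\{|z|,z^2\}$ and

$$\psi_t=\phi(x_t,a^2_t)-\phi(x_t,a^1_t),\qquad \Delta_t=\tilde\theta_t-\hat\theta_t,\qquad z_t=\langle\Delta_t,\psi_t\rangle,$$

$$\Sigma_t=\lambda_tI+\sum_{s<t}\psi_s\psi_s^\top,\qquad Q_t(\Delta)=\|\Delta\|^2+\sum_{s<t}f(\langle\Delta,\psi_s\rangle).$$

Then $\|\psi_t\|\le1$, and (2) gives $\mathbb E_tz_t=J_t$. Let $X_t=f(z_t)/Q_t(\Delta_t)\in[0,1]$, with $X_t=0$ if $\Delta_t=0$. We use the elementary bounds

$$\tfrac14e^{-|z|}\le\sigma'(z)\le\tfrac14,\qquad \sigma'(z+y)\ge e^{-|y|}\sigma'(z). \tag{5}$$

Write $\partial^2_\Delta g(\theta)=g(\theta+\Delta)+g(\theta-\Delta)-2g(\theta)$. Adding (4) at $\hat\theta_t\pm\Delta$ and using $\nabla^2L_t\preceq\Sigma_t$ gives

$$\partial^2_\Delta h(\hat\theta_t)\le2J_t+\eta_t\,\partial^2_\Delta L_t(\hat\theta_t)\le2J_t+\eta_t\|\Delta\|^2_{\Sigma_t}. \tag{6}$$

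### B.1 Two Basic Estimates

**Proposition 1.** *With probability at least $1-\delta$, for all $t$ we have $\|\hat\theta_t\|\le2B$ and*

$$\tfrac1\kappa\|\hat\theta_t-\theta^*\|^2_{\Sigma_t}\le\beta_t\le\tfrac{\lambda_t}2\big(1+\|\theta^*\|^2-\|\hat\theta_t\|^2\big)+\tfrac12\|\hat\theta_t\|^2\le B^2\lambda_t, \tag{7}$$

$$L_t(\hat\theta_t+\Delta)-L_t(\hat\theta_t)\ge Q_t(\Delta)/\kappa\qquad\text{for all }\Delta. \tag{8}$$

*Proof of Proposition 1.* The average of $e^{\ell_t(\theta^*)-\ell_t(\vartheta)}$ over $\vartheta\sim N(0,I)$ is a nonnegative martingale with mean one. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. We work on that event.

Fix $\theta$ and let $\nu=N(\theta,I/t)$. By (5) and direct calculation,

$$\mathbb E_\nu\ell_t\le\ell_t(\theta)+\frac{t-1}{8t},\qquad D_{\rm KL}(\nu\,\|\,N(0,I))=\frac{\|\theta\|^2}2+\frac d2\Big(\log t-\frac{t-1}t\Big).$$

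The Donsker–Varadhan inequality therefore gives, for all $\theta$ and $t$,

$$\ell_t(\theta^*)-\ell_t(\theta)\le\tfrac12\|\theta\|^2+\tfrac d2\log t+\log\tfrac1\delta\le\tfrac12\|\theta\|^2+\tfrac{\lambda_t}2.$$

Taking $\theta=\hat\theta_t$ proves the upper bounds in (7). Since $\beta_t\ge0$ and $\lambda_t\ge2$, it also gives $\|\hat\theta_t\|^2\le2(1+B^2)\le4B^2$. On the ball of radius $2B$ we have $\nabla^2L_t\succeq\frac14e^{-2B}\Sigma_t$. Since $\nabla L_t(\hat\theta_t)=0$, the lower bound in (7) follows.

Finally, suppose a logit moves by $z$ from a point of $[-2B,2B]$. By (5), the logistic loss exceeds its tangent by at least $\frac14e^{-2B}(e^{-|z|}-1+|z|)$. Since $e^{-y}-1+y\ge f(y)/3$ for $y\ge0$, this is at least $f(z)/\kappa$. Summing over the data and adding the ridge term proves (8). $\square$

Let $\mathcal E$ be the event on which Proposition 1 holds and Lemma B.1(a) holds for both $X_t$ and $\|\psi_t\|^2_{\Sigma_t^{-1}}$. It has probability at least $1-3\delta$. We prove Theorems 1–3 on $\mathcal E$.

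**Proposition 2** (Disagreement budget). *Let $N_T$ be the number of rounds $t\le T$ with $\Delta_t\ne0$. On $\mathcal E$, for every $T$,*

$$\eta_T\sum_{t\le T:\,\Delta_t\ne0}\max\{\alpha,\min(J_t,1)\}\le\kappa\Big[24d\log\frac{2\kappa}{\eta_T}\,\log(1+N_T)+3\log\frac1\delta\Big].$$

*If $\eta_T\ge1/T$, the right side is at most $\Lambda_T$.*

*Proof of Proposition 2.* Fix $t\le T$ with $\Delta_t\ne0$. By (3) and (8),

$$\frac{\eta_t}\kappa Q_t(\Delta_t)\le J_t\le\|\Delta_t\|\le\sqrt{Q_t(\Delta_t)}. \tag{9}$$

Hence $Q_t(\Delta_t)\le K:=(\kappa/\eta_T)^2$. We now bound $\mathbb E_tf(z_t)$ from below in two ways.

First, $|z|\le f(z)/s+s/4$ for every $s\in(0,1]$. Taking $s=\min(J_t,1)$ and using $\mathbb E_t|z_t|\ge J_t$ gives

$$\mathbb E_tf(z_t)\ge\tfrac34J_t\min(J_t,1).$$

Second, suppose $\alpha>0$. Given the prompt, the pair $(a^1,a^2)$ is exactly $e^{z/\alpha}$ times as likely as $(a^2,a^1)$, where $z=\langle\Delta_t,\phi(x,a^2)-\phi(x,a^1)\rangle$. Swapping the responses changes the sign of $z$. Grouping each pair with its swap gives

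$$J_t=\mathbb E_t\Big[z_t\tanh\frac{z_t}{2\alpha}\Big]\le\mathbb E_t\min\Big\{|z_t|,\frac{z_t^2}{2\alpha}\Big\}\le\frac{\mathbb E_tf(z_t)}\alpha.$$

Combining both bounds with (9),

$$\mathbb E_tX_t\ge\frac{3\eta_t}{4\kappa}\max\{\alpha,\min(J_t,1)\}.$$

On the other hand, Lemma B.2 applied to the $N_T$ disagreement rounds gives

$$\sum_{t\le T}X_t\le3d\log_2(4K)\log(1+N_T)\le9d\log(2\kappa/\eta_T)\log(1+N_T).$$

Lemma B.1(a) completes the proof. $\square$

### B.2 Proof of Theorem 1

**Part (i).** Proposition 2 gives $N_T\le a\log(1+N_T)+b$, where

$$a=\frac{24\kappa d}{\alpha\eta}\log\frac{2\kappa}\eta,\qquad b=\frac{3\kappa}{\alpha\eta}\log\frac1\delta.$$

By concavity, $\log(1+N)\le\log(2a)+\frac{1+N}{2a}-1$. Hence $N_T\le2a\log(2a)+2b$ for every $T$, which is the stated bound. In an agreement round $J_t=0$, so (4) at $\theta^*$ and (7) give $\mathrm{gap}(\pi^t)\le B^2\eta\lambda_t$.

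**Part (ii).** Take one prompt, $2d$ responses with features $\pm e_i/2$, a uniform reference, $\theta^*=0$ and $B=1$. With $A=\alpha\log(2d)$,

$$\tfrac12\|\theta\|_\infty-A\le h(\theta)\le\tfrac12\|\theta\|_\infty.$$

Suppose the players agree in a round $t\le d/(13A\eta)$. Over such rounds, $\eta\lambda_t\to0$ uniformly as $\eta\to0$. By part (i), $D(0,\hat\theta_t)\le\eta\lambda_t$. The function $D(0,\cdot)$ is continuous and positive away from zero, and $\|\hat\theta_t\|\le2$. So $\|\hat\theta_t\|\le A$ once $\eta$ is small.

Some coordinate $i$ satisfies $e_i^\top\Sigma_te_i\le\lambda_t+t/d$. For $\Delta=6Ae_i$, the bounds on $h$ give $\partial^2_\Delta h(\hat\theta_t)\ge6A-2A-A$. Then (6) yields

$$3A\le36A^2\eta(\lambda_t+t/d)\le36A^2\eta\lambda_t+\tfrac{36}{13}A,$$

which is false for small $\eta$. $\square$

### B.3 Proof of Theorem 2

The bound on $\beta_t$ is part of (7). By (4) at $\theta^*$ and the bound $\mathrm{gap}\le G$,

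$$\mathrm{gap}(\pi^t)\le\eta_t\beta_t+G\min(J_t,1).$$

Proposition 2 now gives the first regret inequality. For the second, $F_\theta$ is affine in $\theta$, so

$$\mathrm{Reg}_{\min}(T)-\mathrm{Reg}_{\max}(T)=\underbrace{\sum_{t\le T}D(\hat\theta_t,\tilde\theta_t)}_{(\mathrm I)}+\underbrace{\sum_{t\le T}\langle\hat\theta_t-\theta^*,\mathbb E_t\psi_t\rangle}_{(\mathrm{II})}.$$

**To bound (I).** Each term is at most $\min(J_t,G)\le G\min(J_t,1)$, because $\|\hat\theta_t\|\le2B$. Proposition 2 gives $(\mathrm I)\le G\Lambda_T/\eta_T$.

**To bound (II).** Inequality (12) below with $k=1$ gives $\sum_{t\le T}\|\psi_t\|^2_{\Sigma_t^{-1}}\le2d\log(1+T)$. On $\mathcal E$ it follows that $\sum_{t\le T}\mathbb E_t\|\psi_t\|^2_{\Sigma_t^{-1}}\le\Lambda_T/\kappa$. By (7) and Cauchy–Schwarz,

$$(\mathrm{II})\le\sqrt{\kappa B^2\lambda_T}\,\sqrt{T\Lambda_T/\kappa}\le G\Lambda_T\sqrt T.\qquad\square$$

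### B.4 Proof of Theorem 3

**A recent round of near-agreement.** Let $t\eta_t\ge4\Lambda_t$ and $\tau\in(0,1)$. The interval $((1-\tau)t,t]$ contains at least $\tau t$ rounds. By Proposition 2 and the monotonicity of $t\eta_t$, one of them, $s$, satisfies

$$\min(J_s,1)\le\frac{\Lambda_t}{\tau t\eta_t},\qquad \eta_s\le\frac{\eta_t}{1-\tau}. \tag{10}$$

**Near-agreement implies information in every direction.** Take $\tau=1/2$, so that $J_s\le1/2$. For a vector $\Delta$, let $\nu_\pm$ be the policy that maximizes $\pm\langle\Delta,\phi(x,\cdot)\rangle$ at each prompt. Then

$$h(\hat\theta_s\pm\Delta)\ge F_{\hat\theta_s\pm\Delta}(\nu_\pm)\ge h(\hat\theta_s)-G\pm\langle\Delta,m(\nu_\pm)\rangle.$$

Hence $\partial^2_\Delta h(\hat\theta_s)\ge w\|\Delta\|-2G$. Since $2J_s\le G$ and $\Sigma_s\preceq\Sigma_t$, inequality (6) gives $w\|\Delta\|-3G\le2\eta_t\|\Delta\|^2_{\Sigma_t}$. Applying this to all $\Delta$ of norm $6G/w$, and then using (7), we obtain

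$$\eta_t\Sigma_t\succeq\frac{w^2}{24G}I,\qquad \|\hat\theta_t-\theta^*\|^2\le\frac{24\kappa G}{w^2}\,\eta_t\beta_t. \tag{11}$$

**Part (i).** Take $M=d/(2\rho r)$ in Lemma B.3. The set $\mathcal C_M$ defined there fills at least a fraction $1-\rho$ of the ball. For $\theta^*\in\mathcal C_M$ we have $\mathrm{gap}(\pi^t)\le2M\|\hat\theta_t-\theta^*\|^2$, and (11) gives the claim.

**Part (ii).** Let $\theta^*$ be a point where Lemma B.5 holds, with Hessian $H$. The two expansions in that lemma give

$$D(\theta^*,\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*)+o(\|\theta-\theta^*\|^2).$$

For all large $t$, (11) applies, and so $\hat\theta_t\to\theta^*$. Let $\mathcal I_t=\nabla^2L_t(\theta^*)$, which is nondecreasing in $t$. By (5) and (11), there is $c_0>0$ with $\eta_t\mathcal I_t\succeq c_0I$ for large $t$. By (5) again,

$$e^{-\|\theta-\theta^*\|}\,\mathcal I_t\preceq\nabla^2L_t(\theta)\preceq e^{\|\theta-\theta^*\|}\,\mathcal I_t.$$

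Fix $\varepsilon>0$. Choose $b\in(0,\varepsilon)$ such that $\partial^2_{bu}h(\theta^*)\ge b^2(u^\top Hu-\varepsilon)$ for all unit vectors $u$. Use (10) with $\tau=\tau_t:=(\Lambda_t/(t\eta_t))^{1/2}$, which tends to zero. This gives rounds $s=s(t)\to\infty$ with $J_s\le\tau_t$. The Lipschitz property of $h$ and the first inequality of (6) now yield

$$b^2(u^\top Hu-\varepsilon)\le2\|\hat\theta_s-\theta^*\|+2\tau_t+\frac{e^{\,b+\|\hat\theta_s-\theta^*\|}}{1-\tau_t}\,b^2\eta_t\,u^\top\mathcal I_tu.$$

Since $b$ is fixed, $H\preceq2\varepsilon I+e^{2\varepsilon}\eta_t\mathcal I_t$ for all large $t$. Consequently, for large $t$,

$$\mathrm{gap}(\pi^t)\le\tfrac12\|\hat\theta_t-\theta^*\|^2_{H+\varepsilon I}\le\Big(e^{2\varepsilon}+\frac{3\varepsilon}{c_0}\Big)\frac{\eta_t}2\|\hat\theta_t-\theta^*\|^2_{\mathcal I_t}\le\Big(e^{2\varepsilon}+\frac{3\varepsilon}{c_0}\Big)e^\varepsilon\eta_t\beta_t.$$

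The last step is Taylor's formula for $L_t$ at its minimizer. As $\varepsilon$ is arbitrary, the first inequality of (ii) follows. The second follows from (7), because $\|\hat\theta_t\|\to\|\theta^*\|$. $\square$

### B.5 Proof of Theorem 4

In both parts, draw $\theta^*\sim N(0,I/d)$. Write $U=\mathrm{Reg}_{\max}(T)$, $W=\mathrm{Reg}_{\min}(T)$ and $S=\sum_{t\le T}\|\psi_t\|^2$. The *transcript* consists of the first $T$ rounds and the algorithm's randomness.

**Part (i).** After slightly enlarging $p$ and $q$, we may assume $q>0$. It then suffices to rule out that $U\le T^p$ and $W\le T^q$ for all large $T$.

For integers $n\ge1$ and $i\le d$, define

$$\mathcal S_{n,i}=\{\theta\in\mathcal C_n:\ D(\theta+ye_i,\theta)\ge y^2/n\ \text{ for all }|y|\le1/n\}.$$

A point where Lemma B.5 holds lies in $\mathcal C_n$ for large $n$, because $D(\theta+\Delta,\theta)$ is $O(\|\Delta\|^2)$ near zero and at most $\|\Delta\|$ everywhere. If its Hessian is nonzero, some diagonal entry is positive, so the point lies in some $\mathcal S_{n,i}$. We may therefore fix $n$ and $i$.

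Let $A_T$ be the event that $\theta^*\in\mathcal S_{n,i}$, $U\le T^p$ and $W\le T^q$. Put $\bar m=\frac1T\sum_{t\le T}m(\pi^t)$. On $A_T$, Lemma B.3(a) and Jensen's inequality give

$$\|\bar m-m_{\theta^*}\|\le\epsilon:=\sqrt{2nT^{p-1}}.$$

With one prompt and $\alpha=0$, we may apply Lemma B.3(a) to each single response and then average. This gives

$$\mathbb E_t\|\psi_t\|^2\le4n\,[\mathrm{gap}(\pi^t)+\mathrm{gap}(\mu^t)].$$

By Lemma B.1(b), $A_T$ therefore implies $S\le17nT^q$, outside an event of probability $e^{-T^q}$.

The set $Z=\{\theta\in\mathcal S_{n,i}:\|m_\theta-\bar m\|\le\epsilon\}$ is determined by the transcript. If $\theta$ and $\theta+ye_i$ both lie in $Z$, then (2) and convexity give

$$2\epsilon|y|\ge D(\theta+ye_i,\theta)\ge\frac{|y|}n\min\Big(|y|,\frac1n\Big).$$

For large $T$ this forces $|y|\le2n\epsilon$. So every line parallel to $e_i$ meets $Z$ in a set of length at most $2n\epsilon$. Lemma B.4 with $k=1$ now gives

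$$\mathbb P(A_T)\le e^{-T^q}+2n\epsilon\sqrt{d+17nT^q},$$

which tends to zero because $p+q<1$. By Fatou's lemma, the event that $A_T$ holds for all large $T$ has probability zero. Fubini's theorem gives the claim for almost every $\theta^*$.

**Part (ii).** Let $k=d-1$, and let the unit vector $v$ minimize $\sum_{t\le T}\mathbb E_{a\sim\pi^t}\|a-v\|^2$. It is determined by the transcript. Let $\theta_\perp$ be the component of $\theta^*$ orthogonal to $v$. A $k$-dimensional ball of radius $\epsilon$ has volume at most $(2\pi e\epsilon^2/k)^{k/2}$. Hence Lemma B.4 gives

$$\mathbb P\big(\|\theta_\perp\|^2(dk+S/4)\le\xi k^2/e\big)\le\xi^{k/2}.$$

Now suppose $\frac12\le\|\theta^*\|\le2$, and put $u=\theta^*/\|\theta^*\|$. On the sphere, $\mathrm{gap}(\pi)=\frac{\|\theta^*\|}4\mathbb E_{a\sim\pi}\|a-u\|^2$. By the choice of $v$,

$$T\|u-v\|^2\le4\sum_{t\le T}\mathbb E_{a\sim\pi^t}\|a-u\|^2=\frac{16U}{\|\theta^*\|},$$

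so $\|\theta_\perp\|^2\le32U/T$. Also $\mathbb E_t\|\psi_t\|^2\le4[\mathrm{gap}(\pi^t)+\mathrm{gap}(\mu^t)]$. By Lemma B.1(b), $S\le8(U+W)+d\log(1/\xi)$ outside an event of probability $\xi^d$. In that case,

$$\|\theta_\perp\|^2(dk+S/4)\le\frac{64U}T\Big(U+W+d^2\log\frac e\xi\Big).$$

Since $64e<174$, the event in the theorem has probability at most $\xi^{k/2}+\xi^d\le2\xi^{k/2}$. $\square$

### B.6 Technical Lemmas

**Lemma B.1** (Martingale comparison). *Let $Y_t\in[0,1]$ be adapted and $\delta\in(0,1)$. Each of the following holds for all $T$ simultaneously with probability at least $1-\delta$:*

*(a)* $\sum_{t\le T}\mathbb E_tY_t\le2\sum_{t\le T}Y_t+2\log(1/\delta)$;

*(b)* $\sum_{t\le T}Y_t\le2\sum_{t\le T}\mathbb E_tY_t+\log(1/\delta)$.

*Proof of Lemma B.1.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp\sum_t(\frac12\mathbb E_tY_t-Y_t)$ and $\exp\sum_t(Y_t-2\mathbb E_tY_t)$ are supermartingales. Apply Ville's inequality. $\square$

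**Lemma B.2** (Potential bound for $f$). *Let $\|\psi_i\|\le1$ for $i\le n$, and let $K\ge1$. Suppose vectors $\Delta_i$ and numbers $q_i\in(0,K]$ satisfy $\|\Delta_i\|^2+\sum_{j<i}f(\langle\Delta_i,\psi_j\rangle)\le q_i$. Then*

$$\sum_{i\le n}\frac{f(\langle\Delta_i,\psi_i\rangle)}{q_i}\le3d\log_2(4K)\log(1+n).$$

*Proof of Lemma B.2.* For each level $k\in\{1,2,4,\dots\}$, define $W_1=I$ and

$$u_j=\|\psi_j\|_{W_j^{-1}},\qquad \omega_j=\min\{1,1/(\sqrt k\,u_j)\},\qquad W_{j+1}=W_j+\omega_j\psi_j\psi_j^\top.$$

Since $u_j\le1$ and $\det W_{j+1}=(1+\omega_ju_j^2)\det W_j$,

$$\sum_{j\le n}\omega_ju_j^2\le2\log\det W_{n+1}\le2d\log(1+n). \tag{12}$$

At level $k=1$ all weights equal one.

Fix $i$, and work at the smallest level $k\ge q_i$. Put $s=\|\Delta_i\|_{W_i}$ and $y_j=\langle\Delta_i,\psi_j\rangle$. For $j\le i$ we have $|y_j|\le su_j$, and hence $\omega_jy_j^2\le\max\{1,s/\sqrt k\}f(y_j)$. Summing over $j<i$ and adding $\|\Delta_i\|^2$ gives

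$$s^2\le\max\{1,s/\sqrt k\}\,q_i.$$

If $s>\sqrt k$, this would give $s\le q_i/\sqrt k\le\sqrt k$, a contradiction. So $s^2\le q_i$, and $u_i\ge|y_i|/\sqrt{q_i}$.

If $k=1$, then $\omega_iu_i^2=u_i^2\ge f(y_i)/q_i$. Otherwise $k<2q_i$, and

$$\omega_iu_i^2=\min\{u_i^2,u_i/\sqrt k\}\ge\frac{f(y_i)}{\sqrt2\,q_i}.$$

At most $\log_2(4K)$ levels are used, so summing (12) over them proves the lemma. $\square$

**Lemma B.3** (Sliding paraboloids). *For $M>0$ let*

$$\mathcal C_M=\{\theta:\ D(\theta+\Delta,\theta)\le\tfrac M2\|\Delta\|^2\ \text{ for all }\Delta\}.$$

*(a) If $\theta\in\mathcal C_M$, then $\|m(\pi)-m_\theta\|^2\le2M[h(\theta)-F_\theta(\pi)]$ for every policy $\pi$.*

*(b) If $\theta\in\mathcal C_M$, then $D(\theta,\theta')\le2M\|\theta-\theta'\|^2$ for every $\theta'$.*

*(c) The set $\mathcal C_M$ fills at least a fraction $1-d/(2Mr)$ of every ball of radius $r$.*

*Proof of Lemma B.3.* For (a), note that

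$$F_\theta(\pi)+\langle\Delta,m(\pi)\rangle\le h(\theta+\Delta)\le h(\theta)+\langle\Delta,m_\theta\rangle+\tfrac M2\|\Delta\|^2,$$

and take $\Delta=(m(\pi)-m_\theta)/M$.

For (b), combine (a) with (2) to get $D(\theta,\theta')\le\sqrt{2MD(\theta,\theta')}\,\|\theta-\theta'\|$.

For (c), first observe the following. If some vector $g$ satisfies $h(\theta+\Delta)\le h(\theta)+\langle g,\Delta\rangle+\frac M2\|\Delta\|^2$ for all $\Delta$, the subgradient inequality forces $g=m_\theta$, and so $\theta\in\mathcal C_M$. Since subgradients are bounded, this also shows that $\mathcal C_M$ is closed.

For $\theta,\theta'\in\mathcal C_M$, part (a) and (2) give $\|m_\theta-m_{\theta'}\|^2\le M\langle m_\theta-m_{\theta'},\theta-\theta'\rangle$. Hence $\Phi(\theta)=\theta-m_\theta/M$ is $1$-Lipschitz on $\mathcal C_M$.

Given any $v$, let $\theta$ maximize $h(\theta)-\frac M2\|\theta-v\|^2$. The observation applies with $g=M(\theta-v)$. Thus $\theta\in\mathcal C_M$, $\Phi(\theta)=v$ and $\|\theta-v\|\le1/(2M)$. So the image under $\Phi$ of the part of $\mathcal C_M$ inside a ball of radius $r$ contains the concentric ball of radius $r-1/(2M)$. We may assume this radius is positive. A $1$-Lipschitz map does not increase volume, and $(1-1/(2Mr))^d\ge1-d/(2Mr)$. $\square$

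**Lemma B.4** (Posterior anti-concentration). *In the setting of Appendix B.5, let $E$ be a $k$-dimensional subspace determined by the transcript. Given the transcript and the component of $\theta^*$ orthogonal to $E$, the component in $E$ has density at most*

$$\Big(\frac{dk+S/4}{2\pi k}\Big)^{k/2}.$$

*Proof of Lemma B.4.* The algorithm's choices contribute no factor depending on $\theta$ to the likelihood. So the posterior is proportional to $\exp(-\frac d2\|\theta\|^2-\ell_{T+1}(\theta))$. Write the conditional density on $E$ as $e^{-\Psi}$. Then $\nabla^2\Psi\preceq P$, where $P$ is the restriction to $E$ of the quadratic form $dI+\frac14\sum_{t\le T}\psi_t\psi_t^\top$. For every $y\in E$,

$$1\ge e^{-\Psi(y)}\int_Ee^{-\langle\nabla\Psi(y),z\rangle-z^\top Pz/2}\,dz\ge e^{-\Psi(y)}(2\pi)^{k/2}(\det P)^{-1/2}.$$

Finally, $\det P\le(\operatorname{tr}P/k)^k$ and $\operatorname{tr}P\le dk+S/4$. $\square$

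**Lemma B.5** (Alexandrov's theorem). *Let $h:\mathbb R^d\to\mathbb R$ be convex. At almost every $\theta$, it is differentiable and there is a symmetric matrix $H\succeq0$ such that, as $\Delta\to0$,*

$$h(\theta+\Delta)=h(\theta)+\langle\nabla h(\theta),\Delta\rangle+\tfrac12\Delta^\top H\Delta+o(\|\Delta\|^2),$$

$$\sup_{g\in\partial h(\theta+\Delta)}\|g-\nabla h(\theta)-H\Delta\|=o(\|\Delta\|).$$

*Proof of Lemma B.5.* This is Theorem 14.25 of Villani (2009). $\square$
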